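# SPURIOUS LOCAL MINIMIZERS OF THE NEAREST CORRELATION MATRIX PROBLEM WITH SURPLUS FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $n\times n$ correlation matrix has exact $r$ factor structure and is fitted in the Frobenius norm using $k\ge r$ factors. How large must $k$ be before the local minimizers that are not global disappear? We answer this question for local minimizers that are strict up to rotation and proper, meaning that no constraint on the loadings is active. For $r\ge2$ and sufficiently large $n\ge r^2$, the worst case threshold has exact order $r^2+r\log\log n$. In particular, no fixed number of factors suffices for all two factor matrices. The upper bound needs no incoherence assumption or regularization, and it extends to all proper second order stationary points when the true loadings are in general position. For a one factor matrix with nonzero loadings we show that every nonzero stationary point is a global minimizer. If active constraints are admitted, then for every $k\ge2$ some two factor matrix has a strict local minimizer that is not global.

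**Key words.** correlation matrix, factor structure, minres factor analysis, spurious local minimizer, overparametrization, Heywood case, diagonal plus low rank matrix

**AMS subject classifications.** 65F30, 90C26, 62H25

## 1. Introduction

Factor models in credit risk [1] and psychometrics [10] describe the correlations among $n$ variables by a matrix
$$C(X)=I+\operatorname{off}(XX^T),\qquad X\in\Omega_k .$$
Here $\operatorname{off}(\cdot)$ sets the diagonal to zero, and $\Omega_k$ is the set of real $n\times k$ matrices whose rows have 2-norm at most 1. Fitting such a model to a given matrix $A$ leads to the problem
$$\text{minimize } f(X)=\|A-C(X)\|_F^2\quad\text{subject to } X\in\Omega_k. \tag{1.1}$$
Factor analysts know it as the minres problem, and call a solution with an active constraint a Heywood case [9], [10]. The problem is nonconvex, and iterations for it can fail from a poor starting point [14].

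Borsdorf, Higham, and Raydan [3] analyze (1.1) and compare methods for solving it. They single out the *reproducible* matrices $A$, for which the minimum is zero. For $k=1$ they determine when the Hessian at a solution is nonsingular [3, Thm. 3.6], and on their random reproducible test matrices every method appears to reach a global minimizer. They also experiment with increasing $k$. This suggests asking whether a reproducible matrix can trap a local method and, if so, how many surplus factors remove the traps.

We therefore take $A=C(Z)$ with $Z\in\Omega_r$ and $k\ge r$, so that
$$f(X)=\|\operatorname{off}(W-XX^T)\|_F^2,\qquad W=ZZ^T. \tag{1.2}$$
We call a stationary point $X$ *spurious* if $f(X)>0$, and *proper* if no constraint is active. A local minimizer $X$ is *strict* if $f(\widetilde X)>f(X)$ for all feasible $\widetilde X$ near $X$ with $\widetilde X\widetilde X^T\ne XX^T$. Our main result is that, for $r\ge2$ and sufficiently large $n\ge r^2$, the largest $k$ for which some $Z$ admits a proper, strict, spurious local minimizer lies between two constant multiples of
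$$r^2+r\log\log n. \tag{1.3}$$

Adding columns to remove local minimizers is an idea that goes back to Burer and Monteiro [5]. For smooth semidefinite programs with generic cost, the number of columns that suffices is of the order of the square root of the number of constraints [4]. In several other problems it depends only on a rank $r$. Zhang [19] shows that $k\ge r$ and $k>\frac14(\kappa-1)^2r$ suffice for a strongly convex loss with condition number $\kappa$ and a solution of rank $r$. For the squared stress of a complete graph on points in $\mathbb R^r$, Criscitiello [6] shows that $k\ge2r+2$ suffices, and Yan and Zhao [18] reduce this to $r+1$. For maximizing a positive semidefinite form of rank $r$ over a product of spheres, Wang and Xia [16] show that $k\ge \max(r,2)$ suffices.

None of these results applies to (1.2), in which the operator $\operatorname{off}$ annihilates the rank one matrices $e_ie_i^T$. One can also regard (1.2) as a matrix completion problem. The guarantee of Ge, Lee, and Ma [7] for such problems requires incoherence, random sampling, and a regularizer, while deterministic patterns can produce many spurious minimizers [17]. To our knowledge both the upper and the lower bound in (1.3) are new. They show that the threshold does depend on the dimension, though only doubly logarithmically.

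We proceed in order of increasing $r$. Section 2 settles the one factor case. Section 3 expresses the second order conditions through the eigensystem of a diagonal plus low rank matrix. In section 4 we construct two factor matrices that have spurious minimizers with arbitrarily many factors. Section 5 proves the two bounds for general $r$ and extends the upper bound to points with active constraints. Section 6 contains concluding remarks.

From now on $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, $\langle A,B\rangle=\operatorname{trace}(B^TA)$, and $e$ is the vector of ones. Constants implied by $O(\cdot)$ and $\asymp$ are absolute. Multiplying $Z$ and $X$ by the same small scalar makes $Z$ feasible and $X$ proper, so in studying proper points we may drop the constraints.

## 2. One factor matrices

Let $R=\operatorname{off}(W-XX^T)$ be the residual. Then
$$f(X+E)=f(X)-4\langle RX,E\rangle+q(E)+o(\|E\|^2),$$
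where
$$q(E)=\|\operatorname{off}(XE^T+EX^T)\|^2-2\langle R,EE^T\rangle. \tag{2.1}$$
A point $X\in\Omega_k$ is stationary for (1.1) when $SX=0$ for some $S=R-\Lambda$, where $\Lambda$ is diagonal and nonnegative and $\Lambda_{ii}=0$ unless the $i$th constraint is active. At such a point
$$\langle S,ZZ^T\rangle=\langle S,ZZ^T-XX^T\rangle=\|R\|^2+\sum_i\Lambda_{ii}(1-W_{ii})\ge f(X). \tag{2.2}$$

The next result is a global counterpart of [3, Thm. 3.6]. For $k=1$ and positive vectors, Ma et al. [13] prove a related result that allows more general patterns of missing entries.

**Theorem 2.1.** *Let $A=C(z)$, where $0<|z_i|\le1$ for all $i$. For any $k\ge1$, every nonzero stationary point of (1.1) is a global minimizer.*

*Proof.* Suppose that $X\ne0$ is stationary and $f(X)>0$. By (2.2), $z^TSz>0$, so $\rho=\lambda_{\max}(S)>0$. Write
$$M=XX^T+S=\operatorname{diag}(d_j)+zz^T,\qquad d_j=(XX^T)_{jj}-\Lambda_{jj}-z_j^2,$$
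and let $d_i$ be the largest $d_j$. Since $SX=0$, both $\rho$ and $\|X\|_2^2$ are eigenvalues of $M$, with orthogonal eigenvectors. By interlacing, the smaller of them is at most $d_i$. As $d_i<\|X\|_2^2$, we have $\rho\le d_i$.

Now $z_iz=(M-d_iI)e_i$ and $SM=MS=S^2$. Hence
$$0<z_i^2\,z^TSz=e_i^TS(S-d_iI)^2e_i=-d_i^2\Lambda_{ii}+e_i^TS^2(S-2d_iI)e_i\le0,$$
a contradiction. $\square$

## 3. Second order conditions

In this section $W$ is any symmetric matrix, there are no constraints, and $RX=0$. We call $X$ a *second order point* if also $q(E)\ge0$ for all $E$. Put
$$Y=XX^T,\qquad D=\operatorname{diag}(d_i)=\operatorname{diag}(Y-W),\qquad M=Y+R=D+W. \tag{3.1}$$
Let $P$ be the orthogonal projector onto the null space of $Y$, and let $P_\perp=I-P$. Then $R=PM$ and $Y=P_\perp M$. So $M$ has an orthonormal eigensystem consisting of eigenpairs $(\mu_l,u_l)$ of $Y$ with $\mu_l>0$ and eigenpairs $(\lambda_j,v_j)$ of $R$ with $Pv_j=v_j$. For symmetric $H$ define
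$$Q(H)=\|PHP\|^2-2\sum_{j,l}\frac{\lambda_j}{\mu_l-\lambda_j}(u_l^THv_j)^2, \tag{3.2}$$
omitting any terms with $\mu_l=\lambda_j$. For diagonal $H$ this is essentially the classical second derivative of the least squares criterion with respect to the diagonal [11].

**Lemma 3.1.** *Let $X\in\mathbb R^{n\times k}$ be a second order point with $R\ne0$. Then $X$ has rank $k$ and $\min_l\mu_l\ge\max_j\lambda_j>0$. For every diagonal $H$ and all vectors $x_j\in\mathbb R^n$,*
$$\|PHP\|^2+2\sum_j\Big(\|Yx_j-P_\perp Hv_j\|^2-\lambda_jx_j^TYx_j\Big)\ge0. \tag{3.3}$$
*Moreover, $u_l^THv_j=0$ whenever $\mu_l=\lambda_j$, and $Q(H)\ge0$.*

*Proof.* Since $R$ has zero trace, some $\lambda_j$ is positive. If $Xc=0$ with $c\ne0$ then $q(v_jc^T)<0$, so $X$ has rank $k$.

Take $E=\sum_jv_jx_j^TX+\frac12P_\perp HY^+X$, where $Y^+$ is the pseudoinverse. Bounding the first term of (2.1) by $\|XE^T+EX^T-H\|^2$ and splitting this matrix into blocks with $P$ and $P_\perp$ gives (3.3).

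With $x_j=\sum_lc_{jl}u_l$, the sum in (3.3) becomes
$$\sum_{j,l}\big((\mu_lc_{jl}-u_l^THv_j)^2-\lambda_j\mu_lc_{jl}^2\big).$$
Setting $H=0$ shows that $\mu_l\ge\lambda_j$. Minimizing over each $c_{jl}$ gives the remaining assertions. $\square$

Now let $X$ have rank $k$, and let $\mathcal E$ be the space of matrices $E$ for which $X^TE$ is symmetric. For $E\in\mathcal E$,
$$\|XE^T+EX^T\|^2=2\|XE^T\|^2+2\|X^TE\|^2\ge2\min_l\mu_l\,\|E\|^2. \tag{3.4}$$
The matrices $E\in\mathcal E$ with $\|E\|_2<\sigma_{\min}(X)$ provide local coordinates, through $(X+E)(X+E)^T$, on the manifold $\mathcal M_k$ of positive semidefinite matrices of rank $k$. This is the standard way to factor out rotations; see [12].

We call $X$ *nondegenerate* if $RX=0$ and $q$ is positive definite on $\mathcal E$. Equivalently, $\|\operatorname{off}(W-\cdot)\|^2$ has a stationary point on $\mathcal M_k$ at $Y$, with positive definite Hessian in any local coordinates. A nondegenerate point is a strict local minimizer. By the implicit function theorem it persists under small changes in $W$.

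If $\mu_l>\lambda_j$ for all $j,l$, then completing the square gives, for every $E$ and every symmetric $H$,
$$\begin{aligned}\|XE^T+EX^T-H\|^2-2\langle R,EE^T\rangle={}&Q(H)+\|P_\perp(XE^T+EX^T-H)P_\perp\|^2\\&+2\sum_{j,l}\frac{\mu_l-\lambda_j}{\mu_l}\Big(u_l^TXE^Tv_j-\frac{\mu_l\,u_l^THv_j}{\mu_l-\lambda_j}\Big)^2.\end{aligned} \tag{3.5}$$
This identity does not use the fact that $R$ has zero diagonal.

**Lemma 3.2.** *A matrix $X$ of full column rank with $RX=0$ is nondegenerate if and only if $\mu_l>\lambda_j$ for all $j,l$ and $Q(H)>0$ for all diagonal $H\ne0$.*

*Proof.* Assume the two conditions and take $H=\operatorname{diag}(XE^T+EX^T)$ in (3.5), with $E\in\mathcal E$. If $q(E)\le0$ then $H$ and all the squares vanish. Thus $XE^T+EX^T=0$, and $E=0$ by (3.4).

Conversely, if $X$ is nondegenerate then $0<q(v_ju_l^TX)\le2\mu_l(\mu_l-\lambda_j)$. By (3.4) and a dimension count, $E\mapsto XE^T+EX^T$ maps $\mathcal E$ onto the symmetric matrices $G$ with $PGP=0$. So, given a diagonal $H\ne0$, we can choose $E\in\mathcal E$ to make the squares on the right of (3.5) vanish. Then $Q(H)\ge q(E)>0$ if $E\ne0$, and $Q(H)=\|H\|^2>0$ if $E=0$. $\square$

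**Corollary 3.3.** *If $X_i$ is nondegenerate for $W_i$, $i=1:s$, then there are $\alpha_i>0$ such that $\operatorname{diag}(\alpha_iX_i)$ is nondegenerate for $\operatorname{diag}(\alpha_i^2W_i)$. Blocks $X_i$ with no columns are allowed, with any $W_i$.*

*Proof.* Scale each block so that $\lambda_j<1<\mu_l$. For diagonal $H$, the form $Q$ of the direct sum is the sum of the forms of the blocks. A block with no columns has $Q(H)=\|H\|^2$. $\square$

## 4. Two factor matrices

Theorem 2.1 does not extend to $r=2$. If constraints may be active, there is a simple trap in which each factor is spent on a single variable.

**Theorem 4.1.** *For every $k\ge2$ and $n=k+2$ there is a $Z\in\Omega_2$ for which (1.1) has a strict spurious local minimizer with $k$ active constraints.*

*Proof.* Let $Z$ have $k$ rows $\varepsilon[1,0]$, followed by $\varepsilon[1,2]$ and $\varepsilon[1,-2]$. Parametrize $Y\in\mathcal M_k$ by its first $k$ rows,
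$$[\,G,\ \varepsilon^2(e+x),\ \varepsilon^2(e+y)\,],\qquad G=\operatorname{diag}(\gamma_i)+\varepsilon^2(\operatorname{off}(ee^T)+N),$$
where $N$ is symmetric with zero diagonal. Then
$$\varepsilon^{-4}f=\|N\|^2+2\|x\|^2+2\|y\|^2+2\big(3+\varepsilon^2(e+x)^TG^{-1}(e+y)\big)^2.$$
Consider the region $\frac12\le\gamma_i\le1$, $\|N\|,\|x\|,\|y\|\le\frac12$. For small $\varepsilon$, throughout this region the last two constraints are inactive and the vectors $G^{-1}(e+x)$ and $G^{-1}(e+y)$ are positive. Hence $f$ is positive and strictly decreasing in each $\gamma_i$.

For $\gamma=e$ and small $\varepsilon$, $f$ is strictly convex in $(N,x,y)$ on this region, and its minimizer tends to the origin as $\varepsilon\to0$. This is the required point. $\square$

A threshold such as (1.3) can therefore hold only if the active constraints are restricted. We now show that proper traps also exist for arbitrarily large $k$, though in much higher dimensions.

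**Theorem 4.2.** *There is an absolute constant $c_1$ with the following property. For every $k\ge1$ there exist $n\le\exp(\exp(c_1k))$ and $Z\in\mathbb R^{n\times2}$ such that (1.2) has a nondegenerate local minimizer $X\in\mathbb R^{n\times(k+2)}$ with $f(X)>0$.*

The proof has three steps. We first construct a minimizer of a modified objective containing two artificial terms. We then generate those terms by adjoining many identical variables. Finally, two more variables turn the target into a two factor matrix.

**Lemma 4.3.** *For every $k\ge1$ there exist $p\ge3$ with $\log\log p=O(k)$, vectors $z,g\in\mathbb R^p$ with $\|z\|\le1$ and $|g_i|\le1$, a scalar $\alpha\in(0,1)$, and $X_0\in\mathbb R^{p\times k}$ with singular values in $[1,2]$, such that the following holds. Let*
$$\Phi(X,t)=\|\operatorname{off}(G)\|^2-2\sum_ig_i^2G_{ii}-\frac{2\alpha}{t},\qquad G=tzz^T+XX^T.$$
*Then $\Phi(X_0+E,1+\tau)$, with $X_0^TE$ symmetric, is stationary at $(E,\tau)=0$. Its Hessian there is at least $(c/p)I$ for an absolute constant $c>0$.*

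*Proof.* Let $\eta=c_0/k^3$, where $c_0>0$ is a small absolute constant. Put $\eta_0=1$, $d_0=\frac12$, $\nu_0=\frac1{10}$, and
$$\eta_j=\eta^{3^{j-1}},\qquad d_j=1-(-1)^j\eta_j,\qquad\nu_j=1+(-1)^j\eta_j,\qquad j=1:2k.$$
These numbers interlace:
$$\nu_0<d_0<\nu_1<d_2<\dots<d_{2k}<1<\nu_{2k}<d_{2k-1}<\dots<\nu_2<d_1.$$
By Löwner's formula (see [8]), $\operatorname{diag}(d_j)-\zeta\zeta^T$ therefore has the eigenvalues $\nu_j$ when
$$\zeta_j^2=(d_j-\nu_j)\prod_{l\ne j}\frac{d_j-\nu_l}{d_j-d_l}>0.$$
For $j\ge1$ the first factor has modulus $2\eta_j$, the factor with $l=0$ is $\frac95+O(\eta)$, and the others have modulus $1+O(\eta^2)$. Comparing traces gives $\|\zeta\|^2=\frac25+O(\eta)$. Hence $\zeta_j^2\asymp\eta_j$ for all $j\ge0$.

Let $w_l$ be a unit eigenvector for $\nu_l$, with entries $w_{jl}$, and put $\omega_l=\zeta^Tw_l$. We have $(d_j-\nu_l)w_{jl}=\zeta_j\omega_l$ and $|d_j-\nu_l|\asymp\max(\eta_j,\eta_l)$. Taking first $j=l$ and then general $j$ gives
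$$\omega_l^2=O(\eta_l),\qquad w_{jl}^2=O\!\left(\frac{\eta_j\eta_l}{\max(\eta_j,\eta_l)^2}\right). \tag{4.1}$$

Replace each even coordinate $j$, including $j=0$, by a cluster of $m=\lceil\eta_{2k}^{-2}\rceil$ coordinates, each with diagonal entry $d_j$ and vector entry $\zeta_j/\sqrt m$. Keep the odd coordinates, and continue to write $e_j$ for their unit vectors. This produces a matrix $D_0-zz^T$ of order $p=(k+1)m+k$, and $\log\log p=O(k)$.

The new matrix has the eigenvalues $\nu_l$, with the eigenvectors $w_l$ spread over the clusters in the same way. Its other eigenvalues are the $d_j$ with $j$ even, with eigenvectors supported on clusters and orthogonal to $z$. Exactly $k$ eigenvalues exceed 1, namely $\nu_2,\nu_4,\dots,\nu_{2k}$, and the others lie in $(0,1)$. Split the spectral decomposition accordingly:
$$D_0-zz^T=X_0X_0^T+S,\qquad SX_0=0.$$
Set $g_i=S_{ii}^{1/2}$ and $\alpha=z^TSz$. By (4.1), $\alpha=\frac1{25}+O(\eta)$.

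At $(X_0,1)$ we have $\operatorname{off}(G)=-\operatorname{off}(S)$. An increment $\Delta$ in $G$ thus changes the first two terms of $\Phi$ by $\|\operatorname{off}(\Delta)\|^2-2\langle S,\Delta\rangle$. So the linear part of $\Phi$ vanishes, and its quadratic part is
$$\|\operatorname{off}(\tau zz^T+X_0E^T+EX_0^T)\|^2-2\langle S,EE^T\rangle-2\alpha\tau^2. \tag{4.2}$$
Use the notation of section 3 with $X_0,S$ in place of $X,R$, indexing the $u_l$ by $l=2,4,\dots,2k$. We claim that for diagonal $H$
$$Q(H-\tau zz^T)-2\alpha\tau^2\ge\tfrac1{25}(\|H\|^2+\tau^2). \tag{4.3}$$

Define norms by $|x|_l^2=\|x\|^2+\sum_s(v_s^Tx)^2/(\nu_l-\lambda_s)$. Since $\lambda_s<1$, every symmetric $B$ satisfies
$$Q(B)\ge\|B\|^2-2\sum_l|Bu_l|_l^2.$$
We always have $|x|_l^2\le2\|x\|^2/\eta_l$. From (4.1) we also have $|z|_l^2=O(k)$, and $|e_j|_l^2=O(k/\eta_j)$ for odd $j$. We now estimate the parts of $(H-\tau zz^T)u_l$.

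- For odd $j<l$, $|w_{jl}e_j|_l^2=O(k\eta_l/\eta_j^2)$. For odd $j>l$ it is $O(\eta_j/\eta_l^2)$. Both are $O(k\eta)$, so the part of $Hu_l$ on the odd coordinates has squared $|\cdot|_l$-norm $O(k^2\eta)\|H\|^2$.
- On the clusters the entries of $u_l$ have modulus at most $m^{-1/2}\le\eta_l$. So the rest of $Hu_l$ has squared $|\cdot|_l$-norm at most $2\eta_l\|H\|^2$.
- Finally, $|zz^Tu_l|_l^2=\omega_l^2|z|_l^2=O(k\eta)$.

Since $\sum_iz_i^4=O(\eta^2)$, we have $|z^THz|=O(\eta)\|H\|$. The left side of (4.3) is therefore at least
$$\|H\|^2+\big(\tfrac4{25}-\tfrac2{25}\big)\tau^2-O(k^3\eta)(\|H\|^2+\tau^2),$$
which proves (4.3) when $c_0$ is small.

Take $H=\operatorname{diag}(\tau zz^T+X_0E^T+EX_0^T)$ and apply (3.5) to $H-\tau zz^T$. This expresses (4.2) as the left side of (4.3) plus the squares in (3.5). If (4.2) is at most 1, then $\|H\|,|\tau|\le5$ and the squares sum to at most 1. All the gaps $\nu_l-\lambda_s$ exceed $\eta_{2k}$, so $\|X_0E^T+EX_0^T\|=O(1/\eta_{2k})$. By (3.4), $\|E\|^2+\tau^2=O(p)$, which is the Hessian bound. $\square$

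**Lemma 4.4.** *With $k$ and $p$ as in Lemma 4.3, there exist $N=p^{O(1)}$, $U\in\mathbb R^{(p+N)\times2}$, and $\theta>0$ such that*
$$\Psi(\widehat Y,a,b)=\|\operatorname{off}(UF^{-1}U^T+\widehat Y)\|^2,\qquad F=\begin{bmatrix}a&b\\b&1+\theta^2a\end{bmatrix},\qquad\widehat Y\in\mathcal M_k,$$
*has a stationary point with positive definite Hessian at which $F$ is positive definite and $\Psi>0$.*

*Proof.* Put $\theta=4\sqrt\alpha/N$, $a=1/t$, $b=4\beta/N$, and $\widehat Y=\widehat X\widehat X^T$, with
$$U=\begin{bmatrix}z&g\\0&e/2\end{bmatrix},\qquad\widehat X=\begin{bmatrix}X\\X'\end{bmatrix},\qquad X'=\frac2Ne\xi^T+V,\qquad V^Te=0.$$
Here $e\in\mathbb R^N$, and $X=X_0+E$ and $t=1+\tau$ are as in Lemma 4.3. We use the local coordinates
$$y=(E,\ \tau,\ \beta-g^Tz,\ \xi+X^Tg,\ V),\qquad\|y\|\le\tfrac12.$$
Block elimination in $F$ gives
$$UF^{-1}U^T=t\begin{bmatrix}z\\0\end{bmatrix}\begin{bmatrix}z\\0\end{bmatrix}^T+s\begin{bmatrix}\tilde g\\e/2\end{bmatrix}\begin{bmatrix}\tilde g\\e/2\end{bmatrix}^T,$$
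where
$$\tilde g=g-\frac{4t\beta}Nz,\qquad s=\Big(1+\frac{16}{N^2}\Big(\frac\alpha t-t\beta^2\Big)\Big)^{-1}.$$

Let $N$ exceed a sufficiently large fixed power of $p$. Write $\simeq$ for equality up to an additive constant and a function whose first two derivatives have norm at most $p^{O(1)}N^{-1/2}$ for $\|y\|\le\frac12$. The leading block, the two off-diagonal blocks together, and the trailing block contribute to $\Psi$, respectively,
$$\|\operatorname{off}(tzz^T+s\tilde g\tilde g^T+XX^T)\|^2\simeq\Phi(X,t)+\frac{2\alpha}t+2t(g^Tz)^2+2\|X^Tg\|^2,$$
$$2N\Big\|\frac s2\tilde g+\frac2NX\xi\Big\|^2+2\|XV^T\|^2\simeq-4t\beta g^Tz+4g^TX\xi+2\|XV^T\|^2,$$
$$\begin{aligned}&\frac{s^2}{16}N(N-1)+\frac s2\big(4\|\xi\|^2-\|X'\|^2\big)+\|\operatorname{off}(X'X'^T)\|^2\\&\qquad\simeq2t\beta^2-\frac{2\alpha}t+2\|\xi\|^2-\frac12\|V\|^2+\|\operatorname{off}(VV^T)\|^2.\end{aligned}$$
The dimension of $V$ does not enter the error bounds, because the Frobenius norm is submultiplicative and the map $\xi\mapsto X'-V$ has norm $2N^{-1/2}$. Adding the contributions gives $\Psi\simeq\Psi_0$, where
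$$\Psi_0=\Phi(X,t)+2t(\beta-g^Tz)^2+2\|\xi+X^Tg\|^2+2\|XV^T\|^2-\tfrac12\|V\|^2+\|\operatorname{off}(VV^T)\|^2.$$

Since $\|X_0V^T\|\ge\|V\|$, Lemma 4.3 shows that $\Psi_0$ is stationary at $y=0$ with Hessian at least $(c/p)I$, where we may assume $c\le1$. Its third derivatives are bounded by $p^{O(1)}$, independently of $N$. Hence its Hessian is at least $(c/2p)I$ on a ball $\|y\|\le\delta$ with $\delta=p^{-O(1)}$.

Choose $N=p^{O(1)}$ so large that $\nabla^2\Psi\succeq(c/4p)I$ on this ball and $\|\nabla\Psi(0)\|<c\delta/(8p)$. Then $\Psi$ exceeds $\Psi(0)$ on the boundary of the ball, so it has a minimizer in the interior. At that point $a,s>0$, so $F$ is positive definite. The trailing block contributes an amount of order $N^2$, so $\Psi>0$. $\square$

*Proof of Theorem 4.2.* We work near the point given by Lemma 4.4. Define
$$L=\begin{bmatrix}1&1\\\theta&-\theta\end{bmatrix},\qquad K=L^{-1}FL^{-T},\qquad\widetilde U=UL^{-T},\qquad\Sigma^{-1}=\frac1{4\theta^2}\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
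Then $K$ is positive definite, $\widetilde UK^{-1}\widetilde U^T=UF^{-1}U^T$, and
$$K+\Sigma^{-1}=\tfrac12\operatorname{diag}(a+b/\theta,\ a-b/\theta)+\frac3{4\theta^2}I.$$
Consequently
$$\Gamma=\Sigma-(K+\Sigma^{-1})^{-1}=\Sigma(K^{-1}+\Sigma)^{-1}\Sigma$$
is positive definite and has the same off-diagonal entries as $\Sigma$. Its two diagonal entries are local coordinates equivalent to $(a,b)$, and $\Sigma-\Sigma\Gamma^{-1}\Sigma=-K^{-1}$.

Introduce new variables $\sigma\in\mathbb R$ and $B\in\mathbb R^{(p+N)\times2}$. For $\varepsilon>0$ put $\Gamma_\varepsilon=\Gamma+\varepsilon^2\sigma(e_1e_2^T+e_2e_1^T)$, $B_\varepsilon=\widetilde U\Sigma+\varepsilon B$, and
$$Z=\begin{bmatrix}\varepsilon^{-1}I_2\\\widetilde U\end{bmatrix}\Sigma^{1/2},\qquad Y=\begin{bmatrix}\varepsilon^{-2}\Gamma_\varepsilon&\varepsilon^{-1}B_\varepsilon^T\\\varepsilon^{-1}B_\varepsilon&B_\varepsilon\Gamma_\varepsilon^{-1}B_\varepsilon^T+\widehat Y\end{bmatrix}.$$
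For fixed small $\varepsilon$ the matrix $Z$ is fixed. The variables $(a,b,\sigma,B,\widehat Y)$ are local coordinates for $Y\in\mathcal M_{k+2}$, since they specify its leading block, its off-diagonal block, and the Schur complement. In these coordinates
$$\|\operatorname{off}(ZZ^T-Y)\|^2=2\sigma^2+2\|B\|^2+\|\operatorname{off}(\widetilde U\Sigma\widetilde U^T-B_\varepsilon\Gamma_\varepsilon^{-1}B_\varepsilon^T-\widehat Y)\|^2.$$
The right side extends smoothly to $\varepsilon=0$, where it equals $2\sigma^2+2\|B\|^2+\Psi(\widehat Y,a,b)$. By Lemma 4.4 and the implicit function theorem, for small $\varepsilon>0$ it has a stationary point with positive definite Hessian and positive value. Finally, $n=p+N+2$ satisfies $\log\log n=O(k)$. $\square$

## 5. $r$ factor matrices

### 5.1. Lower bound

Direct sums of the preceding examples give the term $r\log\log n$ in (1.3). The term $r^2$ has a different source: a low rank matrix can have a second, isolated representation of its off-diagonal part, of much higher rank.

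**Theorem 5.1.** *There are absolute constants $c_2>0$ and $n_0$ such that the following holds. Let $r\ge2$, $n\ge\max(r^2,n_0)$, and*
$$\max(3,r)\le k\le c_2(r^2+r\log\log n).$$
*Then there is a $Z\in\Omega_r$, any $r$ rows of which are linearly independent, for which (1.1) has a proper, nondegenerate, spurious local minimizer.*

*Proof.* It suffices to find an unconstrained nondegenerate example with $f>0$, at most $n$ rows, and $\operatorname{rank}Z\le r$. Indeed, we can append zero rows by Corollary 3.3, append zero columns to $Z$, perturb $Z$ into general position, and rescale.

Let $K$ be the largest integer with $\exp(\exp(c_1(K-2)))\le\sqrt n$. For large $n_0$ we have $K\ge5$ and $K\asymp\log\log n$. Any $k$ with $3\le k\le K\lfloor r/2\rfloor$ is a sum of at most $\lfloor r/2\rfloor$ integers in $[3,K]$. For such $k$, Theorem 4.2 and Corollary 3.3 give an example with at most $r\sqrt n/2\le n$ rows.

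Next let $s=r-1$ and $k\le\binom s2$. Let $V\in\mathbb R^{(s+k)\times s}$ consist of $I_s$ followed by $k$ distinct rows $(e_a+e_b)^T$ with $a<b$. Take $D=\operatorname{diag}(-\beta I_s,I_k)$, with $\beta$ so large that $V^TDV$ is negative definite, and put
$$W=-DV(V^TDV)^{-1}V^TD,\qquad Y=D+W.$$
Then $W$ is positive semidefinite of rank $s$. Also $YV=0$, while $Y\succeq D$ has at least $k$ positive eigenvalues, so $Y\in\mathcal M_k$.

Here $R=0$, so $Q(H)=\|PHP\|^2$. This is positive for diagonal $H\ne0$, because $V^THV=0$ forces $H=0$. By Lemma 3.2, a factor of $Y$ is nondegenerate. Use Corollary 3.3 to adjoin a block with target $ee^T\in\mathbb R^{2\times2}$ and no columns. The result has $f>0$, a target of rank $r$, and $s+k+2\le r^2$ rows.

The theorem follows because $\max\big(K\lfloor r/2\rfloor,\binom{r-1}2\big)\asymp r^2+r\log\log n$. $\square$

### 5.2. Upper bound

We now show that these constructions are optimal up to a constant factor. We allow $W$ to be indefinite, which will be needed in section 5.3.

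**Theorem 5.2.** *Let $n\ge3$ and $r\ge1$, and let $W$ be symmetric of rank at most $r$. Let $X\in\mathbb R^{n\times k}$ be a second order point with $R\ne0$, and let $\ell$ be the number of indices $i$ with $d_i\ne0$ and $Re_i=0$. Then*
$$k\le2\ell+O(r^2+r\log\log n).$$

Until the end of the proof we assume these hypotheses and scale so that $\max_j\lambda_j=1$. By Lemma 3.1 there are $k$ eigenvalues $\mu_l$, all at least 1. The plan is to compare them with the $d_i$, using $\operatorname{rank}(M-D)\le r$.

Our first tool is a simple case of the singular value decay of matrices with low displacement rank [2].

**Lemma 5.3.** *Let $c\in\mathbb R$, $b>0$, and $0\le\gamma<1$. Let the columns of $U_1$ be orthonormal eigenvectors of one of $M$ and $D$, with eigenvalues within distance $\gamma b$ of $c$. Let those of $U_2$ be orthonormal eigenvectors of the other, with eigenvalues at distance at least $b$ from $c$. Then $\|U_1^TU_2\|^2\le r/(1-\gamma^2)$.*

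*Proof.* Let $T=U_1^TU_2$, and let $\Lambda_1,\Lambda_2$ be the diagonal matrices of eigenvalues minus $c$. Then $\Lambda_1T-T\Lambda_2=\pm U_1^TWU_2$, so $T-\Lambda_1T\Lambda_2^{-1}$ has rank at most $r$. Hence $\sigma_{j+r}(T)\le\gamma\sigma_j(T)$. Since $\sigma_1(T)\le1$, summing the squared singular values gives the bound. $\square$

We also need to know that $M$ has few large negative eigenvalues:
$$J=\{j:\lambda_j<-2\}\quad\text{satisfies}\quad|J|\le3r. \tag{5.1}$$
To see this, split $R=R_+-R_-$ into its positive and negative semidefinite parts, with $R_\pm\succeq0$. Since $R_{ii}=0$, we have $(R_-)_{ii}=(R_+)_{ii}\le1$. If $2r$ of the $d_i$ were less than $-2$, there would be $r$ orthonormal vectors $x$ supported on these indices with $Wx=0$. Each would satisfy $x^TR_-x\ge-x^TMx=-x^TDx>2$. But the corresponding principal submatrix of $R_-$ has trace at most $2r$. So fewer than $2r$ of the $d_i$ are below $-2$, and (5.1) follows by interlacing.

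The next lemma bounds the number of unit vectors $e_i$ with $d_i\ge\frac12$ that lie nearly in the range of $X$.

**Lemma 5.4.** *There is an absolute constant $\varepsilon\in(0,1)$ such that*
$$\mathcal B=\{i:d_i\ge\tfrac12,\ P_{ii}\le\varepsilon,\ Re_i\ne0\}$$
*has $O(r^2)$ elements.*

*Proof.* Let $\varepsilon=\eta^2/2$, where $\eta\in(0,1)$ is a small absolute constant to be chosen. Let $G$ be diagonal, with $G_{ii}=1/d_i$ on $\mathcal B$ and zero elsewhere, and put $\widetilde R=\sum_{j\notin J}\lambda_jv_jv_j^T$. Then $\|G\|_2,\|\widetilde R\|_2\le2$.

Let $\Pi$ be the orthogonal projector onto the span of the columns of $GW$ and the vectors $Gv_j$, $j\in J$. Its rank is at most $4r$. If $x$ is supported on $\mathcal B$ and $\Pi x=0$, then $MGx=x$ and $v_j^TGx=0$ for $j\in J$. Hence
$$Px=\widetilde RGx,\qquad YGx=P_\perp x. \tag{5.2}$$

For diagonal $H$ supported on $\mathcal B$ put $T=GH\widetilde R$. The map $H\mapsto T$ is injective, since $\widetilde Re_i=0$ and $R_{ii}=0$ together imply $Re_i=0$. Use $\|T\|$ as a Euclidean norm on these $H$. Suitable multiples of the $e_ie_i^T$ form an orthonormal basis, so the quadratic form $\|\Pi T\|^2+\|PT\|^2$ has trace
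$$\sum_{i\in\mathcal B}(\Pi_{ii}+P_{ii})\le4r+\varepsilon|\mathcal B|.$$
Therefore, on a subspace of codimension at most $4r/\eta^2+|\mathcal B|/2$,
$$\|\Pi T\|^2+\|PT\|^2\le\eta^2\|T\|^2. \tag{5.3}$$
On this subspace impose the $O(r^2)$ further linear conditions
$$\Pi H\Pi=0,\qquad W(D-\lambda_jI)^{-1}Hv_j=0\quad(j\in J), \tag{5.4}$$
where the inverse is taken on the coordinates in $\mathcal B$. It suffices to show that these conditions force $T=0$, for then $|\mathcal B|/2\le4r/\eta^2+O(r^2)$. We do so by estimating the terms of (3.3).

*The first term.* Applying (5.2) to the columns of $H\Pi$ and transposing gives $\Pi HP=\Pi T$. Applying it to the columns of $(I-\Pi)HP=HP-\Pi T$ then gives
$$PHP=P\Pi T+T^TP-\widetilde RG\Pi T.$$
By (5.3), $\|PHP\|\le6\eta\|T\|$.

*The terms with $j\in J$.* Choose $x_j=(D-\lambda_jI)^{-1}Hv_j$. By (5.4), $Yx_j=P_\perp(Hv_j+\lambda_jx_j)$, so the $j$th summand in (3.3) equals
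$$-\lambda_jx_j^THv_j+\lambda_jx_j^TPHv_j.$$
For $\lambda<0<d$ we have $-\lambda/(d-\lambda)\le-\lambda/d-\lambda^2/(d-\lambda)^2$. The summand is thus at most
$$-\lambda_jv_j^THGHv_j-\|\lambda_jx_j\|^2+\|\lambda_jx_j\|\,\|PHv_j\|\le-\lambda_jv_j^THGHv_j+\tfrac14\|PHv_j\|^2.$$

*The terms with $j\notin J$.* Here $|\lambda_j|\le2$ and $Tv_j=\lambda_jGHv_j$. Put
$$\xi_j=Hv_j+\tfrac15Tv_j,\qquad\xi_j'=(I-\Pi)\xi_j=\xi_j-\tfrac65\Pi Tv_j,\qquad x_j=G\xi_j'.$$
By (5.2), $Yx_j=P_\perp\xi_j'$, so the summand is at most
$$\|\xi_j'-Hv_j\|^2-\lambda_j\xi_j'^TG\xi_j'+\lambda_j\xi_j'^TGP\xi_j'. \tag{5.5}$$
Let $\omega_j=\|PHv_j\|+\|PTv_j\|+\|\Pi Tv_j\|$. The vectors $\lambda_jG\xi_j$ and $\lambda_jG\xi_j'$ have norm $O(\|Tv_j\|)$, and $\|P\xi_j'\|=O(\omega_j)$. So, with an error $O(\omega_j\|Tv_j\|)$, (5.5) equals
$$\|\xi_j-Hv_j\|^2-\lambda_j\xi_j^TG\xi_j=\sum_{i\in\mathcal B}(Hv_j)_i^2\Big(-t_i-\frac{(9+t_i)t_i^2}{25}\Big),\qquad t_i=\frac{\lambda_j}{d_i}.$$
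Since $t_i\ge-4$, this is at most $-\lambda_jv_j^THGHv_j-\frac15\|Tv_j\|^2$.

Now sum over all $j$. Because $R$ has zero diagonal,
$$\sum_j\lambda_jv_j^THGHv_j=\operatorname{trace}(RHGH)=0.$$
Also $\sum_{j\notin J}\|Tv_j\|^2=\|T\|^2$ and $\sum_{j\notin J}\omega_j^2=O(\eta^2)\|T\|^2$. Thus (3.3) yields
$$0\le\big(-\tfrac25+O(\eta)\big)\|T\|^2.$$
For small $\eta$ this forces $T=0$. $\square$

*Proof of Theorem 5.2.* Call an index $i$ *absorbed* if $d_i\ge\frac12$ and $P_{ii}\le\varepsilon$. By Lemma 5.4 there are at most $\ell+O(r^2)$ absorbed indices. For $0<c\le\frac14$ define
$$\alpha_i(c)=\sum_{\lambda_j\ge1-c}(e_i^Tv_j)^2,\qquad\beta_i(c)=\sum_{\mu_l\le1+c}(e_i^Tu_l)^2.$$
We have $Q(e_ie_i^T)\ge0$ and
$$\sum_{j,l}\frac{\lambda_j}{\mu_l}(e_i^Tv_j)^2(e_i^Tu_l)^2=R_{ii}(Y^+)_{ii}=0.$$
Together these give
$$\sum_{j,l}\frac{\lambda_j^2}{\mu_l(\mu_l-\lambda_j)}(e_i^Tv_j)^2(e_i^Tu_l)^2\le\frac12 .$$
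All terms are nonnegative, and by Lemma 3.1 the omitted terms with $\mu_l=\lambda_j$ have $(e_i^Tv_j)(e_i^Tu_l)=0$. Hence
$$\alpha_i(c)\beta_i(c)\le\frac{c(1+c)}{(1-c)^2}\le3c. \tag{5.6}$$
Put $\delta=1/(16n)$ and $b_0=(\varepsilon/100)^4$. We carry out three counts.

*Indices with $d_i\ge1+b_0$.* Apply Lemma 5.3, with center $-\frac12$, to these $d_i$ and the eigenvalues $\lambda_j\in[-2,1]$. Together with (5.1), this shows that the $P_{ii}$ for these indices sum to $O(r)$. So only $O(r)$ of them are unabsorbed.

*Indices with $b^{5/4}\le d_i-1\le b$, where $0<b\le b_0$.* We claim that again only $O(r)$ are unabsorbed. By Lemma 5.3 with center 1, the numbers $P_{ii}-\alpha_i(2b)$ for these indices sum to at most $4r/3$. Hence all but $O(r)$ of the unabsorbed ones have $\alpha_i(2b)\ge\varepsilon/2$. For these, (5.6) with $c=2b^{3/4}$ gives
$$\beta_i(c)\le12b^{3/4}/\varepsilon.$$

Suppose that there are $2r$ such indices. Choose $r$ orthonormal vectors $x$ supported on them with $Wx=0$. For each, $Mx=Dx$, so
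$$x^T(M-I)x\ge b^{5/4},\qquad\|(M-I)x\|\le b.$$
Expand $x^T(M-I)x$ in the eigenvectors of $M$. The $\lambda_j$ make a nonpositive contribution, and the $\mu_l>1+c$ contribute at most $b^2/c=b^{5/4}/2$. The Cauchy–Schwarz inequality applied to the remaining terms gives
$$\sum_{\mu_l\le1+c}(u_l^Tx)^2\ge b^{1/2}/4.$$
Summing over the $r$ vectors, and comparing with the sum over the $2r$ indices, we obtain
$$rb^{1/2}/4\le\sum_i\beta_i(c)\le24rb^{3/4}/\varepsilon.$$
This contradicts $b\le b_0$ and proves the claim.

The interval $[\delta,b_0]$, if nonempty, is covered by $O(\log\log n)$ intervals $[b^{5/4},b]$ with $b\le b_0$. By the two counts so far, at most $\ell+O(r^2+r\log\log n)$ of the $d_i$ exceed $1+\delta$. By interlacing, the number of $\mu_l$ exceeding $1+\delta$ is larger by at most $r$.

*Eigenvalues $\mu_l\le1+\delta$.* Their number is $\sum_i\beta_i(\delta)$. By Lemma 5.3, the indices with $|d_i-1|\ge2\delta$ contribute at most $4r/3$ to this sum. Over the other indices, the same lemma bounds the sum of $P_{ii}-\alpha_i(4\delta)$ by $4r/3$.

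Hence, apart from the absorbed indices and $O(r)$ more, each contributing at most 1, these other indices have $\alpha_i(4\delta)\ge\varepsilon/2$. By (5.6) they then have $\beta_i(\delta)\le24\delta/\varepsilon$, and so contribute at most $24n\delta/\varepsilon=O(1)$ in total. Thus at most $\ell+O(r^2)$ of the $\mu_l$ lie in $[1,1+\delta]$, and the theorem follows. $\square$

The term in $\ell$ cannot be dropped. For $X=[I_k,0]^T\in\mathbb R^{(k+2)\times k}$ and $Z=[0,\dots,0,\frac12,\frac12]^T$, the identity (3.5) shows that $X$ is a second order point with $f(X)>0$, whatever the value of $k$. However, either strictness or general position controls $\ell$. Part (a) below uses a dimension count of the kind familiar from rank reduction in semidefinite programming [15].

**Lemma 5.5.** *Let $W$ be symmetric of rank at most $r$, let $RX=0$, and define $\ell$ as in Theorem 5.2.*

(a) *If $X$ is an unconstrained strict local minimizer, then $\ell\le r(r+1)/2$.*

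(b) *If $R\ne0$ and $W=ZZ^T$, where any $r$ rows of $Z\in\mathbb R^{n\times r}$ are linearly independent, then $\ell<r$.*

*Proof.* (a) If $\ell>r(r+1)/2$, there is a diagonal $K\ne0$, supported on the $\ell$ indices, with $WKW=0$. Note that $KR=RK=0$. Put
$$Y(\tau)=W-R+D(I+\tau KD)^{-1}.$$
If $Yv=0$ then $KDv=-KWv$, so $WKDv=0$ and $Y(\tau)(I+\tau KD)v=Yv=0$. Thus $\operatorname{rank}Y(\tau)\le\operatorname{rank}Y$. By continuity, for small $\tau$ the matrix $Y(\tau)$ is positive semidefinite and has an $n\times k$ factor near $X$. For small $\tau\ne0$ it differs from $Y$, but only on the diagonal. This contradicts strictness.

(b) If $Re_i=0$ then $RZZ^Te_i=R(M-D)e_i=R^2e_i-d_iRe_i=0$. If this holds for $r$ indices then $RZ=0$, and so $\|R\|^2=\langle R,W-Y\rangle=0$. $\square$

Combining Theorem 5.2 and Lemma 5.5 gives the bound that matches Theorem 5.1.

**Corollary 5.6.** *There is an absolute constant $c_3$ such that the following holds for $n\ge3$, $Z\in\Omega_r$, $A=C(Z)$, and*
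$$k>c_3(r^2+r\log\log n).$$
*Problem (1.1) has no proper, strict, spurious local minimizer. If any $r$ rows of $Z$ are linearly independent, then every proper stationary point is either a global minimizer or has a direction of strictly negative curvature.*

### 5.3. Active constraints

Beyond the threshold, strict spurious local minimizers must be Heywood cases. Our last result shows that they need more and more active constraints as $k$ grows.

**Corollary 5.7.** *Let $n\ge3$ and $A=C(Z)$ with $Z\in\Omega_r$. If (1.1) has a strict spurious local minimizer $X$ with $h$ active constraints, then*
$$k=O\big((r+h)^2+(r+h)\log\log n\big).$$

*Proof.* We first show that $X$ has rank $k$, by the usual argument for rank deficient factors [5], [12]. Otherwise we can rotate so that $X=[X_1,0]$. By (2.2) some column $v$ of $Z$ has $v^TSv>0$. The curve
$$X(t)=[\operatorname{diag}(1-t^2v_i^2)^{1/2}X_1,\ tv]$$
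is feasible for small $t$. Since $(RXX^T)_{ii}=\Lambda_{ii}$, it satisfies $f(X(t))=f(X)-2t^2v^TSv+o(t^2)$, a contradiction.

We may assume that $k\ge h+3$, so that $n-h\ge3$. Rotate $X$ to $[X_1,X_2]$, where $X_1$ has $h$ columns and $X_2$ vanishes on the active rows. Now vary only the inactive rows of $X_2$. They form a matrix of rank $k-h$ that is an unconstrained strict local minimizer for the target $W'$, the principal submatrix of $ZZ^T-X_1X_1^T$ on the inactive indices.

This target has rank at most $r+h$, so Lemma 5.5(a) gives $\ell=O((r+h)^2)$ for the smaller problem. If its residual is nonzero, apply Theorem 5.2. If its residual is zero, (3.1) gives $k-h\le r+h+\ell$. $\square$

## 6. Conclusions

Exact factor structure does not by itself make (1.1) free of traps. It does so for one factor matrices with nonzero loadings, in agreement with the experiments in [3]. For $r\ge2$ and large $n\ge r^2$, the number of factors needed to exclude all proper strict spurious local minimizers has order $r^2+r\log\log n$.

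The two terms have different origins. The first reflects the $r(r+1)/2$ degrees of freedom that can hold a representation of high rank in place. The second counts the scales $\eta,\eta^3,\eta^9,\dots$ at which eigenvalues of $D+W$ can accumulate around the gap between the fitted and the discarded spectrum.

These are worst case results about stationary points, and they do not give a convergence rate for any algorithm. The examples of Theorem 4.2 are far larger than matrices met in practice, and we have not optimized the constants. The exact threshold for small $r$ and $n$, and the sharp dependence on $h$ in Corollary 5.7, remain open.

## References

[1] L. Andersen, J. Sidenius, and S. Basu, *All your hedges in one basket*, Risk, November 2003, pp. 67–72.

[2] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

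[3] R. Borsdorf, N. J. Higham, and M. Raydan, *Computing a nearest correlation matrix with factor structure*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2603–2622.

[4] N. Boumal, V. Voroninski, and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., 73 (2020), pp. 581–608.

[5] S. Burer and R. D. C. Monteiro, *Local minima and convergence in low-rank semidefinite programming*, Math. Program., 103 (2005), pp. 427–444.

[6] C. Criscitiello, *Doubling the dimension yields a benign landscape for the squared-stress*, arXiv:2608.16799, 2026.

[7] R. Ge, J. D. Lee, and T. Ma, *Matrix completion has no spurious local minimum*, in Advances in Neural Information Processing Systems 29, 2016.

[8] M. Gu and S. C. Eisenstat, *A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1266–1276.

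[9] H. H. Harman and Y. Fukuda, *Resolution of the Heywood case in the minres solution*, Psychometrika, 31 (1966), pp. 563–571.

[10] H. H. Harman and W. H. Jones, *Factor analysis by minimizing residuals (minres)*, Psychometrika, 31 (1966), pp. 351–368.

[11] K. G. Jöreskog, *Factor analysis by least-squares and maximum-likelihood methods*, in Statistical Methods for Digital Computers, K. Enslein, A. Ralston, and H. S. Wilf, eds., Wiley, New York, 1977.

[12] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, *Low-rank optimization on the cone of positive semidefinite matrices*, SIAM J. Optim., 20 (2010), pp. 2327–2351.

[13] Y. Ma, A. Olshevsky, V. Saligrama, and C. Szepesvári, *Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers*, arXiv:1904.11608, 2019.

[14] M. Nosal, *A note on the minres method*, Psychometrika, 42 (1977), pp. 149–151.

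[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[16] H. Wang and Y. Xia, *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres*, arXiv:2612.34824, 2026.

[17] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, *Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods*, arXiv:2110.10279, 2021.

[18] L. Yan and H. Zhao, *One extra dimension suffices for the complete-graph squared-stress*, arXiv:2610.06531, 2026.

[19] R. Y. Zhang, *Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization*, arXiv:2207.01789, 2022.
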